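# A Short Proof of the Capacity Theorems for Degraded Relay Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Ma studied three types of physically degraded relay broadcast channels, in which the relay's output is the strongest, the middle or the weakest of the three outputs. We give a short, self-contained proof of their results, two of which need a correction. For the Gaussian channel, all three capacity regions are described by one formula involving two minimum broadcast powers. The converse applies one lemma twice, and achievability follows from one explicit power allocation. For finite alphabets, a single codebook and a single form of Fano's inequality give the capacity regions of the second and third types, and inner and outer bounds for the first. The corrections are a convex hull in the third discrete region and a coherent-combining term in the second Gaussian region. Examples show that both are necessary.

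## I. Introduction

The relay channel was introduced by van der Meulen [1], and Cover and El Gamal [2] found its capacity in the degraded and reversely degraded cases. A second receiver turns it into a relay broadcast channel (RBC). When the stronger receiver is itself the relay, Liang and Veeravalli [3] determined the degraded capacity region, both discrete and Gaussian. Their regions are the prototypes of the Type-II regions below.

In the dedicated RBC [4], the relay is a separate node. Bhaskaran [5] solved the degraded Gaussian case in which the relay has the strongest output. Behboodi and Piantanida [6], [7] gave another converse for that case; for achievability, [6] refers back to [5]. They also obtained discrete results close to Theorems 1 and 2 below.

Wang, Wu and Ma [8] considered all three positions of the relay in the degradation order. Their proof has two block-Markov schemes, three discrete converses and three Gaussian arguments. The first Gaussian argument takes from [5] both the converse and the equivalence of a four-parameter inner bound with a two-parameter outer bound. The extension of the coding theorems to Gaussian alphabets is omitted there.

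This paper proves the four theorems of [8] without using any earlier capacity theorem. The main simplification is to fix the rates and ask how much power they require. Two powers matter:

- The sum of the two transmitted signals must have at least the power $S$ that an ordinary Gaussian broadcast channel would need.
- The part of the transmitter's signal orthogonal to the relay's signal must have at least the power $F$ that would be needed if each receiver also saw the relay's output.

Both bounds are instances of one lemma, and together they give the capacity region for every position of the relay. The same two numbers specify an optimal input, so there is no optimization and no case analysis of the boundary. On the discrete side, one codebook serves all types, and every decoding step recovers one index by the same test. That test also covers Gaussian alphabets.

Two statements of [8] are false as printed (Remarks 1 and 2), and we prove their corrected forms. The others are proved as stated there. As in [8], the discrete Type-I capacity region is bounded but not determined.

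The tools are classical. We use decode-forward and the separation of the transmitter's signal into a fresh and a cooperative part [2], threshold decoding [9], and backward decoding [10]. The layered codebook and the discrete converse follow [3], [6], [8]. Lemma 2 is Bergmans's entropy-power argument [11], in the feedback setting of El Gamal [12]. The contribution here is the reduction to $F$ and $S$, the common treatment of the three types, and the two corrections.

Section II gives the model and Section III the results. Sections IV and V prove the discrete inner and outer bounds, and Section VI treats the Gaussian channel.

*Notation:* Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $\bar\alpha=1-\alpha$. Rates are nonnegative. We write $Y_j^i=(Y_{j,1},\dots,Y_{j,i})$, $Y_{23}=(Y_2,Y_3)$, and so on. For a real random sequence $T^n$, let $\|T\|^2=\frac1n\sum_i\mathrm E\,T_i^2$.

## II. System Model

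A memoryless channel $p(y_1,y_2,y_3|x,x_3)$ has transmitter input $X$, relay input $X_3$, receiver outputs $Y_1,Y_2$ and relay output $Y_3$. The messages $M_k\in[1:2^{nR_k}]$, $k=1,2$, are independent and uniform. The sequence $X^n$ is a function of $(M_1,M_2)$, the symbol $X_{3,i}$ is a function of $Y_3^{i-1}$, and receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

A discrete memoryless physically degraded RBC (DM-PDRBC) has finite alphabets and one of the following forms.

- Type I: $p(y_3|x,x_3)\,p(y_1|x_3,y_3)\,p(y_2|y_1)$.
- Type II: $p(y_1|x,x_3)\,p(y_3|x_3,y_1)\,p(y_2|y_3)$.
- Type III: $p(y_1|x,x_3)\,p(y_2|x_3,y_1)\,p(y_3|y_2)$.

### A. Gaussian PDRBC

Here $Y_j=X+X_3+Z_j$ with $Z_j\sim\mathcal N(0,\sigma_j^2)$ and $\sigma_j>0$. Taken in order of increasing variance, each noise is the previous one plus an independent Gaussian increment. The orders are

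$$\text{I: }\sigma_3\le\sigma_1\le\sigma_2,\qquad \text{II: }\sigma_1\le\sigma_3\le\sigma_2,\qquad \text{III: }\sigma_1\le\sigma_2\le\sigma_3 .$$

The power constraints are $\|X\|^2\le P$ and $\|X_3\|^2\le P_r$, with $P,P_r>0$. Our codes meet them for every message and noise realization, so the results also hold under that stricter convention.

## III. Capacity Results

**Theorem 1.** *For the Type-I DM-PDRBC, every pair satisfying*

$$
\begin{aligned}
R_2&\le I(U,V;Y_2),\\
R_1+R_2&\le I(U,V;Y_2)+\min\{I(X;Y_3|U,V,X_3),\ I(X,X_3;Y_1|U,V)\},\\
R_1+R_2&\le I(X;Y_3|V,X_3)
\end{aligned}\tag{1}
$$

*for some pmf $p(u,v)p(x_3|v)p(x|u,x_3)$ is in the capacity region. Every pair in the capacity region satisfies (1) for some pmf $p(u,v)p(x_3|u)p(x|u,x_3)$.*

**Theorem 2.** *The capacity region of the Type-II DM-PDRBC consists of the pairs satisfying*

$$R_1\le I(X;Y_1|U,X_3),\qquad R_2\le\min\{I(U,X_3;Y_2),\ I(U;Y_3|X_3)\}\tag{2}$$

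*for some pmf $p(u,x_3)p(x|u)$.*

**Theorem 3.** *The capacity region of the Type-III DM-PDRBC is the convex hull of the pairs satisfying*

$$R_1\le I(X;Y_1|U,X_3=x_3),\qquad R_2\le I(U;Y_2|X_3=x_3)\tag{3}$$

*for some symbol $x_3$ and pmf $p(u,x)$.*

Theorems 1–3 are proved in Sections IV and V.

**Remark 1.** The convex hull is missing from [8, Theorem 3]. To see that it is needed, let $X$ consist of two bits and let $Y_3$ be constant. For $x_3=0$, let $Y_1=X$ and let $Y_2$ be constant. For $x_3=1$, let both receivers see the first bit. The two regions (3) are $\{R_1\le2,\ R_2=0\}$ and $\{R_1+R_2\le1\}$. Time sharing achieves $(1,\frac12)$, which lies in neither.

For the Gaussian channel, put $s_k=2^{2R_k}-1$ and

$$\Phi(N_1,N_2)=s_1N_1+s_2(s_1N_1+N_2).$$

This is the familiar power needed by superposition coding against noise variances $N_1\le N_2$. With $\nu_k=\min\{\sigma_k^2,\sigma_3^2\}$, define

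$$S=\Phi(\sigma_1^2,\sigma_2^2),\qquad F=\Phi(\nu_1,\nu_2).$$

**Theorem 4.** *For each of the three types, the capacity region of the Gaussian PDRBC consists of the pairs satisfying*

$$F\le P,\qquad S\le P+P_r+2\sqrt{(P-F)P_r}.\tag{4}$$

*For Type I, the inner bound (1) with Gaussian inputs is tight. Region (4) has the following parametric forms, with all parameters in $[0,1]$.*

*Type I:*

$$
\begin{gathered}
R_1\le\min\Big\{C\Big(\frac{\bar\alpha\theta P}{\sigma_3^2}\Big),\ C\Big(\frac{t_1}{\sigma_1^2}\Big)\Big\},\qquad
R_2\le C\Big(\frac{t_2}{t_1+\sigma_2^2}\Big),\\
R_1+R_2\le C\Big(\frac{(\bar\alpha\theta+\bar\beta\bar\theta)P}{\sigma_3^2}\Big),
\end{gathered}\tag{5}
$$

*where $t_1=\theta P+\theta_rP_r+2\sqrt{\alpha\theta\theta_rPP_r}$ and $t_2=\bar\theta P+\bar\theta_rP_r+2\sqrt{\beta\bar\theta\bar\theta_rPP_r}$.*

*Type II, with $\alpha\le\beta$:*

$$R_1\le C\Big(\frac{\alpha P}{\sigma_1^2}\Big),\quad
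R_2\le\min\Big\{C\Big(\frac{\bar\alpha P+P_r+2\sqrt{\bar\beta PP_r}}{\alpha P+\sigma_2^2}\Big),\ C\Big(\frac{(\beta-\alpha)P}{\alpha P+\sigma_3^2}\Big)\Big\}.\tag{6}$$

*Type III:*

$$R_1\le C\Big(\frac{\alpha P}{\sigma_1^2}\Big),\qquad R_2\le C\Big(\frac{\bar\alpha P}{\alpha P+\sigma_2^2}\Big).\tag{7}$$

The proof is in Section VI.

**Remark 2.** Regions (5) and (7) are those of [8, Theorem 4]. The Type-II region printed there lacks the term $2\sqrt{\bar\beta PP_r}$, because its converse neglects the correlation between $X$ and $X_3$. Take $P=P_r=\sigma_2^2=1$, $\sigma_3^2=\frac14$ and $\sigma_1^2=\frac18$. The pair $(0,1)$ has $F=\frac34$ and $S=3$, so it satisfies (4). The printed region would force $R_2\le C(2)<1$.

## IV. Coding Scheme

This section applies both to finite alphabets and to the Gaussian channel with jointly Gaussian inputs.

**Lemma 1.** *Let $(K^n,L^n,Y^n)$ be i.i.d. copies of $(K,L,Y)$, and let $R<\gamma<I(L;Y|K)<\infty$. Consider at most $2^{nR}$ false sequences, each with conditional law $\prod_ip(l_i|K_i)$ given $(K^n,Y^n)$. With probability tending to one, $L^n$ passes the test*

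$$\prod_{i=1}^n\frac{p(Y_i|K_i,l_i)}{p(Y_i|K_i)}>2^{n\gamma}$$

*and no false sequence does.*

*Proof.* The true sequence passes by the law of large numbers. For a false sequence the product has mean one. By Markov's inequality and the union bound, some false sequence passes with probability at most $2^{n(R-\gamma)}$. ∎

### A. Codebook and encoding

Fix a distribution $p(u,v)p(x_3|v)p(x|u,v,x_3)$ and use $B+1$ blocks of length $n$. In a given block, $m_1,m_2$ denote the current messages and $m_1',m_2'$ those of the preceding block. The messages of blocks $0$ and $B+1$ are fixed.

Independently for each block, draw codewords

$$v^n(m_2'),\qquad u^n(m_2',m_2),\qquad x_3^n(m_2',m_1'),\qquad x^n(m_2',m_1',m_2,m_1).$$

Their letters are drawn from $p(v)$, $p(u|v)$, $p(x_3|v)$ and $p(x|u,v,x_3)$, respectively, given the earlier codewords with matching indices. The transmitter sends $x^n$. The relay sends $x_3^n$, using its estimates of the preceding messages.

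### B. Decoding

A node with output $Y$ can apply the test of Lemma 1 to one block in five ways. Each time, it reads the wanted index from a candidate that passes.

| Step | Known | Wanted | $K$ | $L$ | Sufficient condition |
|---|---|---|---|---|---|
| (a) | $m_1',m_2'$ | $m_2$ | $V,X_3$ | $U$ | $R_2<I(U;Y\mid V,X_3)$ |
| (b) | $m_1',m_2'$ | $m_2$ | $V,X_3$ | $U,X$ | $R_1+R_2<I(X;Y\mid V,X_3)$ |
| (c) | $m_1',m_2',m_2$ | $m_1$ | $U,V,X_3$ | $X$ | $R_1<I(X;Y\mid U,V,X_3)$ |
| (d) | $m_2$ | $m_2'$ | none | $U,V$ | $R_2<I(U,V;Y)$ |
| (e) | $m_2',m_2,m_1$ | $m_1'$ | $U,V$ | $X,X_3$ | $R_1<I(X,X_3;Y\mid U,V)$ |

In each row, a candidate with a wrong wanted index has the law required by Lemma 1. This follows from the construction and the chain $U-V-X_3$. In (b), the candidates range over all $(m_1,m_2)$, and $I(U,X;Y|V,X_3)=I(X;Y|V,X_3)$. Steps (a)–(c) are run forward through blocks $1,\dots,B$, and steps (d) and (e) backward through blocks $B+1,\dots,2$. A message of rate zero needs no decoding.

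To bound the error, consider an ideal system in which the relay always sends the correct codeword and every step is given the correct known indices. There are $O(B)$ steps, so with probability tending to one none fails. On that event the real system, driven by the same channel randomness, coincides with the ideal one by induction. Some fixed codebook therefore has vanishing error probability. Letting $B\to\infty$ removes the rate loss $B/(B+1)$, and closure permits nonstrict inequalities.

In the Gaussian case, suppose $\mathrm EX^2\le P$ and $\mathrm EX_3^2\le P_r$. Scale the inputs by a factor slightly below one, which changes the mutual informations arbitrarily little. Let a node send zeros whenever its codeword exceeds its power limit. By the law of large numbers, this additional failure has vanishing probability in the ideal system.

### C. Inner bounds for the three types

*1) Type I.* The relay uses (b) and (c), receiver 2 uses (d), and receiver 1 uses (d) and (e). Since $I(U,V;Y_1)\ge I(U,V;Y_2)$, this achieves

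$$
\begin{gathered}
R_1\le\min\{I(X;Y_3|U,V,X_3),\ I(X,X_3;Y_1|U,V)\},\\
R_2\le I(U,V;Y_2),\qquad R_1+R_2\le I(X;Y_3|V,X_3).
\end{gathered}\tag{8}
$$

Given a pair in (1), put $R_2^*=\min\{R_1+R_2,\ I(U,V;Y_2)\}\ge R_2$. Then $(R_1+R_2-R_2^*,\ R_2^*)$ satisfies (8). Receiver 1 decodes both messages, so the surplus $R_2^*-R_2$ can carry part of $M_1$.

*2) Type II.* Take $V=X_3$ and any $p(u,x_3,x)$. The relay's codeword is then $v^n(m_2')$, so the relay never needs $m_1'$. The relay uses (a), receiver 2 uses (d), and receiver 1 uses (a) and (c). Receiver 1 succeeds in (a) because $I(U;Y_1|X_3)\ge I(U;Y_3|X_3)$. This achieves (2).

*3) Type III.* Take $V=X_3=x_3$ constant. Both receivers use (a), and receiver 1 also uses (c). Since $I(U;Y_1|X_3)\ge I(U;Y_2|X_3)$, this achieves (3). Time sharing gives the convex hull.

## V. Outer Bounds for the DM-PDRBC

Take codes with vanishing error probability, and let $Q$ be uniform on $[1:n]$ and independent of everything else. Variables without a time index are taken at time $Q$. For $J\subseteq\{1,2,3\}$, let $\Pi_J=(Q,Y_J^{Q-1})$ be the past of the outputs in $J$. The input $X_3$ is a function of $\Pi_J$ whenever $3\in J$, and

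$$(M_1,M_2,\Pi_{123})-(X,X_3)-Y_{123}$$

is a Markov chain.

Let $M$ be one or both of the messages, with total rate $R$, and suppose it is decodable from $Y_J^n$. Let $M'$ be the other message or a constant. Fano's inequality and the chain rule give, with $\epsilon_n\to0$,

$$R-\epsilon_n\le\tfrac1nI(M;Y_J^n|M')=I(M;Y_J|M',\Pi_J).\tag{9}$$

Each bound below starts from (9) and uses the two facts above.

### A. Type I

Let $U=(M_2,\Pi_{12})$ and let $V$ be constant. Then

$$
\begin{aligned}
R_2-\epsilon_n&\le I(M_2;Y_2|\Pi_2)\le I(U;Y_2),\\
R_1-\epsilon_n&\le I(M_1;Y_{12}|U)\le I(X,X_3;Y_{12}|U)=I(X,X_3;Y_1|U),\\
R_1-\epsilon_n&\le I(M_1;Y_{123}|M_2,\Pi_{123})\le I(X;Y_{123}|U,X_3)=I(X;Y_3|U,X_3),\\
R_1+R_2-\epsilon_n&\le I(M_1,M_2;Y_{123}|\Pi_{123})\le I(X;Y_{123}|X_3)=I(X;Y_3|X_3).
\end{aligned}
$$

The equalities hold by degradedness. Adding the first line to the second and to the third gives the middle constraint of (1). With $V$ constant, every pmf has the required form.

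### B. Types II and III

Let $U=(M_2,\Pi_{123})$. Since $U$ determines $X_3$, the pmf has the form $p(u,x_3)p(x|u)$. For both types,

$$
\begin{aligned}
R_1-\epsilon_n&\le I(M_1;Y_{123}|U)\le I(X;Y_{123}|U,X_3)=I(X;Y_1|U,X_3),\\
R_2-\epsilon_n&\le I(M_2;Y_2|\Pi_2)\le I(U,X_3;Y_2),\\
R_2-\epsilon_n&\le I(M_2;Y_{23}|\Pi_{23})\le I(U;Y_{23}|X_3).
\end{aligned}
$$

For Type II the last term equals $I(U;Y_3|X_3)$, which gives (2). For Type III it equals $I(U;Y_2|X_3)$. The first and third lines are then the average of (3) over $p(x_3)$, which gives the convex hull.

It remains to remove $\epsilon_n$. In both subsections, the bounds depend only on $p(x,x_3)$, $H(Y_1|U)$, $H(Y_2|U)$ and $H(Y_3|U,X_3)$. These are averages over $u$ of functions of $p(x,x_3|u)$. By Carathéodory's theorem, we can preserve them by reweighting at most $|\mathcal X||\mathcal X_3|+3$ values of $U$, leaving their conditional pmfs unchanged. The resulting regions are compact, so we may let $n\to\infty$. This proves Theorems 1–3. ∎

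## VI. Proof of Theorem 4

### A. Achievability

Let $(R_1,R_2)$ satisfy (4). Write $S=S_1+S_2$ and $F=F_1+F_2$, where

$$S_1=s_1\sigma_1^2,\quad S_2=s_2(S_1+\sigma_2^2),\qquad F_1=s_1\nu_1,\quad F_2=s_2(F_1+\nu_2).$$

Then $F_k\le S_k$ for $k=1,2$. With $\Gamma=(\sqrt{P-F}+\sqrt{P_r})^2$, condition (4) says $S-F\le\Gamma$. Hence $\lambda=(S_1-F_1)/\Gamma$ lies in $[0,1]$, and

$$F_1+\lambda\Gamma=S_1,\qquad F_2+\bar\lambda\Gamma\ge S_2.\tag{10}$$

Take independent centered Gaussians $W,U,V',V$ with variances $F_1,F_2,\lambda P_r,\bar\lambda P_r$, and set

$$X_3=V+V',\qquad X=\sqrt{(P-F)/P_r}\;X_3+U+W.$$

The powers of $X$ and $X_3$ are $P$ and $P_r$, and the distribution has the form $p(u,v)p(x_3|v)p(x|u,x_3)$. In $X+X_3$, the pair $(W,V')$ contributes power $F_1+\lambda\Gamma$, and $(U,V)$ contributes $F_2+\bar\lambda\Gamma$. By (10),

$$I(X,X_3;Y_1|U,V)=R_1,\qquad I(U,V;Y_2)\ge R_2 .$$

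- *Type I.* Here $\nu_1=\nu_2=\sigma_3^2$. Thus $I(X;Y_3|U,V,X_3)=C(F_1/\sigma_3^2)=R_1$ and $I(X;Y_3|V,X_3)=C(F/\sigma_3^2)=R_1+R_2$. So (8) holds, and with it (1).
- *Type II.* Here $F_1=S_1$, so $\lambda=0$ and $V=X_3$. Also $I(U;Y_3|X_3)=C\big(F_2/(F_1+\sigma_3^2)\big)=R_2$. So (2) holds.
- *Type III.* Here $F_k=S_k$. Take instead $X_3=0$ and $X=U+W$, which has power $F\le P$. Then (3) holds with equality.

In each case Section IV shows that the pair is in the capacity region.

### B. Converse

Write $\mathsf e(Y|U)=2^{2h(Y|U)}/(2\pi e)$, and similarly $\mathsf e(Y)$. We use two standard inequalities [13, Ch. 2]. The first is $\mathsf e(Y)\le\mathrm EY^2$. The second is the conditional entropy power inequality: if $h(Y|U)$ is finite and $Z\sim\mathcal N(0,N)$ is independent of $(U,Y)$, then $\mathsf e(Y+Z|U)\ge\mathsf e(Y|U)+N$.

**Lemma 2.** *Fix $0<N_1\le N_2$. For each $n$, let $D$ be independent of the messages, let $\|T\|<\infty$, and let $\tilde Y_{k,i}=T_i+G_{k,i}$ for $k=1,2$. Assume that:*

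1. *$G_{1,i}$ and $G_{2,i}-G_{1,i}$ are independent centered Gaussians with variances $N_1$ and $N_2-N_1$;*
2. *$(G_{1,i},G_{2,i})$ is independent of $(M_1,M_2,D,T^i,G_1^{i-1},G_2^{i-1})$;*
3. *$M_1$ is decodable from $(D,\tilde Y_1^n,\tilde Y_2^n)$, and $M_2$ from $(D,\tilde Y_2^n)$, with vanishing error probability.*

*Then $\|T\|^2\ge\Phi(N_1,N_2)-o(1)$.*

*Proof.* Take variables at an independent uniform time $Q$, and let $U=(Q,D,M_2,\tilde Y_1^{Q-1},\tilde Y_2^{Q-1})$. The pair $(G_1,G_2)$ is independent of $(M_1,U,T)$. Hence $\tilde Y_2-\tilde Y_1$ is independent of $(M_1,U,\tilde Y_1)$. As in (9),

$$
\begin{aligned}
R_1-\epsilon_n&\le I(M_1;\tilde Y_1,\tilde Y_2|U)=I(M_1;\tilde Y_1|U)\le h(\tilde Y_1|U)-h(G_1),\\
R_2-\epsilon_n&\le I(M_2;\tilde Y_2|Q,D,\tilde Y_2^{Q-1})\le h(\tilde Y_2)-h(\tilde Y_2|U).
\end{aligned}
$$

Apply the second line, the entropy power inequality, and the first line, in that order:

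$$
\begin{aligned}
\|T\|^2+N_2\ge\mathsf e(\tilde Y_2)&\ge2^{2(R_2-\epsilon_n)}\,\mathsf e(\tilde Y_2|U)\\
&\ge2^{2(R_2-\epsilon_n)}\big(2^{2(R_1-\epsilon_n)}N_1+N_2-N_1\big).
\end{aligned}
$$

The last expression tends to $(1+s_2)(s_1N_1+N_2)=\Phi(N_1,N_2)+N_2$. ∎

Now take codes for the Gaussian PDRBC with vanishing error probability.

*1) Total power.* Apply Lemma 2 with $T=X+X_3$, $G_k=Z_k$ and $D$ constant. Then $\tilde Y_k=Y_k$, and

$$\|X+X_3\|^2\ge S-o(1).\tag{11}$$

*2) Orthogonal power.* Write $X_i=\rho X_{3,i}+\tilde X_i$, where the number $\rho$ is chosen so that $\sum_i\mathrm E\,\tilde X_iX_{3,i}=0$. Apply Lemma 2 with $T=\tilde X$. For $G_k$, take whichever of $Z_k,Z_3$ has the smaller variance, so that $N_k=\nu_k$. For $D$, take the three sequences

$$D=(Z_1^n-G_1^n,\ Z_2^n-G_2^n,\ Z_3^n-G_2^n).$$

Each entry is zero or a noise increment above the level $\nu_2$. (The first is nonzero only in Type I, where $G_1=G_2$.) So $D$ is independent of $(M_1,M_2,G_1^n,G_2^n)$. Moreover, $\tilde X^i$ is a function of $(M_1,M_2,D,G_2^{i-1})$. Thus conditions 1 and 2 hold.

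For condition 3, observe that at every time

$$
\begin{aligned}
Y_3&=\tilde Y_2+(1+\rho)X_3+(Z_3-G_2),\\
Y_k&=\tilde Y_k+(1+\rho)X_3+(Z_k-G_k),\qquad k=1,2.
\end{aligned}
$$

Since $X_{3,i}$ is a function of $Y_3^{i-1}$, the first identity shows by induction that $(D,\tilde Y_2^n)$ determines $Y_3^n$ and $X_3^n$. The second then recovers $Y_k^n$ from $\tilde Y_k^n$, so the original decoders can be run. Therefore

$$\|\tilde X\|^2\ge F-o(1).\tag{12}$$

*3) Combining the bounds.* By orthogonality, $\rho^2\|X_3\|^2+\|\tilde X\|^2=\|X\|^2\le P$. Consequently

$$\|X+X_3\|^2=\|X\|^2+\|X_3\|^2+2\rho\|X_3\|^2\le P+P_r+2\sqrt{(P-\|\tilde X\|^2)P_r}.$$

Inserting (11) and (12) and letting $n\to\infty$ gives (4). The set defined by (4) is closed, so it is the capacity region.

### C. Parametric forms

A pair in (4) lies in (5), (6) or (7) by direct substitution, using (10).

- *Type I.* Choose $\bar\alpha\theta P=F_1$, $\bar\beta\bar\theta P=F_2$, $\alpha\theta P=\lambda(P-F)$, $\beta\bar\theta P=\bar\lambda(P-F)$ and $\theta_r=\lambda$. This is possible because the four powers sum to $P$. It gives $t_1=F_1+\lambda\Gamma$ and $t_2=F_2+\bar\lambda\Gamma$.
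- *Type II.* Choose $\alpha P=F_1$ and $\beta P=F$.
- *Type III.* Choose $\alpha P=F_1$.

For the reverse inclusion, the definition of $\Phi$ shows that, for $q_1,q_2\ge0$,

$$R_1\le C\Big(\frac{q_1}{N_1}\Big),\quad R_2\le C\Big(\frac{q_2}{q_1+N_2}\Big)\quad\Longrightarrow\quad\Phi(N_1,N_2)\le q_1+q_2.\tag{13}$$

To obtain (4), it suffices to find $f\in[F,P]$ with $S\le P+P_r+2\sqrt{(P-f)P_r}$.

For (5), take $f=(\bar\alpha\theta+\bar\beta\bar\theta)P$. The sum-rate bound gives $F\le f$. By (13) and the Cauchy–Schwarz inequality,

$$S\le t_1+t_2\le P+P_r+2\sqrt{(\alpha\theta+\beta\bar\theta)PP_r}=P+P_r+2\sqrt{(P-f)P_r}.$$

For (6), take $f=\beta P$ and apply (13) to each term of the minimum. For (7), take $f=P$, since (13) gives $F=S\le P$. This completes the proof. ∎

## VII. Conclusion

For each of the three degradation orders, the Gaussian capacity region is determined by two minimum broadcast powers through (4). One lemma shows that both powers are necessary, and one power allocation shows that they suffice. The same codebook, together with (9), gives the discrete capacity regions of Types II and III and the bounds for Type I. Whether the discrete Type-I bounds always coincide is not settled here.

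## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, pp. 120–154, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, pp. 572–584, 1979.

[3] Y. Liang and V. V. Veeravalli, "Cooperative relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 3, pp. 900–928, 2007.

[4] G. Kramer, M. Gastpar, and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 9, pp. 3037–3063, 2005.

[5] S. R. Bhaskaran, "Gaussian degraded relay broadcast channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, pp. 3699–3709, 2008.

[6] A. Behboodi and P. Piantanida, "Capacity of a class of broadcast relay channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010, arXiv:1005.0545.

[7] A. Behboodi and P. Piantanida, "Cooperative strategies for simultaneous and broadcast relay channels," arXiv:1103.5133, 2011.

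[8] K. Wang, Y. Wu, and Y. Ma, "Capacity region of degraded relay broadcast channel," arXiv:1801.00992, 2018.

[9] C. E. Shannon, "Certain results in coding theory for noisy channels," *Inf. Control*, vol. 1, pp. 6–25, 1957.

[10] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, no. 3, pp. 313–327, 1985.

[11] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, pp. 279–280, 1974.

[12] A. El Gamal, "The capacity of the physically degraded Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, no. 4, pp. 508–511, 1981.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
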